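\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\def\MM{{\cal M}}
\def\pp{{\mathbf p}}
\newcommand{\bl}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Almost stable matchings of teachers to schools:\\ the limits of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every teacher has two subjects and schools have a capacity for each subject, a stable matching may fail to exist. Cechl\'arov\'a, Fleiner, Manlove and McBride proved that minimizing the number of blocking pairs among $n$ agents is NP-hard to approximate within $n^{1-\varepsilon}$, whether a school has one ranking of applicants or one ranking per subject. We raise the exponent to the best possible value in both models, under different complexity assumptions. With one ranking per school, finding a matching with at most $n^{2-\varepsilon}$ blocking pairs is PPAD-hard, even if there are three subjects and a stable matching is guaranteed to exist. This cannot be turned into NP-hardness unless NP${}={}$coNP: a matching with $O(n^{1.9})$ blocking pairs always exists, and finding one is PPAD-complete. For a fixed number of subjects there is always a matching with $O(n\log^{11}n)$ blocking pairs, so in that case the original exponent is optimal for NP-hardness unless NP${}={}$coNP. With one ranking per subject, approximation within $n^{2-\varepsilon}$ is NP-hard, even with three subjects and master lists on both sides.
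\end{abstract}

\noindent{\bf Keywords:} stable matchings, blocking pairs, inapproximability, PPAD-completeness

\section{Introduction}

Centralized admission and recruitment schemes commonly aim at a \emph{stable} matching, in which no applicant and institution would both gain by coming together. In the model of Gale and Shapley \cite{GS} one always exists. In richer models it need not, and the organizer may instead try to keep the number of blocking pairs small. This task is known to be hard to approximate for roommates \cite{ABM} and for hospitals and residents with couples \cite{CMMT}.

Our subject is the Teachers Assignment Problem ({\sc tap}) of Cechl\'arov\'a et al.\ \cite{CFMM}. Here an applicant uses one unit of her school's capacity in each of her two subjects. In {\sc tap} each school has a single ranking of its applicants, while in the variant {\sc tap-ss} it has one ranking per subject. For both, Cechl\'arov\'a et al.\ showed that the existence of a stable matching is NP-complete to decide with three subjects. By taking disjoint copies of an instance, they deduced that the problems {\sc min bp tap} and {\sc min bp tap-ss} of minimizing the number of blocking pairs are NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of agents \cite[Corollaries 1 and 2]{CFMM}. We know of no published improvement. The trivial approximation ratio is of order $n^2$, and our aim is to find out how far the exponent can be raised. The two models turn out to behave differently.

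Section \ref{s_def} gives the definitions. In Section \ref{s_hard} we prove that it is PPAD-hard to find a matching with at most $n^{2-\varepsilon}$ blocking pairs in {\sc tap}, even for instances that have three subjects, partial capacities at most 2 and a stable matching. The assumption that PPAD is intractable is stronger than P${}\ne{}$NP, but Section \ref{s_any} shows that it is the right one. Every instance, with any number of subjects, has a matching with $O(n^{1.9})$ blocking pairs, and finding one is in PPAD. Hence {\sc min bp tap} has a polynomial-time $n^{2-\varepsilon}$-approximation for some $\varepsilon>0$ \emph{if and only if} all of PPAD can be solved in polynomial time. In Section \ref{s_fixed} we improve the existence bound to $O(n\log^{11}n)$ for a fixed number of subjects. In that case NP-hardness cannot be extended to the ratio $n^{1+\varepsilon}$ unless NP${}={}$coNP. By contrast, Section \ref{s_ss} shows that {\sc min bp tap-ss} is NP-hard to approximate within $n^{2-\varepsilon}$, under all the restrictions of \cite[Corollary 2]{CFMM}. Section \ref{s_con} lists open questions.

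The closest PPAD-hardness results that we know are due to Cs\'aji \cite{Cs}. They concern stable matchings in hypergraphs where existence is guaranteed, and near-feasible stable matchings with couples. Like him, we start from the {\sc pure-circuit} problem \cite{DFHM} and pass signals by means of displaced applicants. His solutions have no blocking pairs, whereas our reduction must tolerate almost quadratically many. Our existence proofs round a fractional solution, as do Nguyen and Vohra \cite{NV}. They keep stability and alter the capacities, while we keep the capacities and allow some blocking pairs.

\section{Preliminary definitions and observations}\label{s_def}

An instance has a set $A$ of applicants, a set $S$ of schools and $k$ subjects. We put $n=|A|+|S|$. Applicant $a$ has a \emph{type} $\pp(a)$, which is a set of two subjects, and strictly ranks a set $S(a)$ of acceptable schools. When $k=3$ the subjects are called $F$, $I$ and $M$. School $s$ has a nonnegative integer \emph{partial capacity} $c_p(s)$ for each subject $p$. In {\sc tap} it strictly ranks the applicants who find it acceptable. In {\sc tap-ss} it has a separate such ranking of the applicants with each subject.

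A \emph{matching} $\MM$ assigns each applicant to at most one acceptable school, so that for all $s$ and $p$ the set $\MM_p(s)$ of assignees of $s$ with subject $p$ has size at most $c_p(s)$.

\begin{df}\label{d_block}
A pair $(a,s)$ with $s\in S(a)$ \emph{blocks} $\MM$ if
\begin{itemize}\itemsep0pt
\item[$(i)$] $a$ is unassigned or prefers $s$ to her school, and
\item[$(ii)$] for each $p\in\pp(a)$, school $s$ ranks fewer than $c_p(s)$ members of $\MM_p(s)$ above $a$.
\end{itemize}
In {\sc tap-ss}, condition $(ii)$ refers to the ranking for subject $p$. A matching with no blocking pair is \emph{stable}.
\end{df}

The condition for $p$ says that $s$ has spare capacity in $p$ or prefers $a$ to a member of $\MM_p(s)$. So this is a compact form of Definitions 1 and 2 of \cite{CFMM}. As there, approximation ratios refer to one plus the number of blocking pairs.

PPAD is the class of total search problems introduced by Papadimitriou \cite{Pa}. We write PPAD${}\subseteq{}$FP for the statement that all of them are solvable in polynomial time. We use the following standard fact \cite{Pa,EY}. Let $\Gamma$ be a self-map of a rational box that is computable in polynomial time and has a polynomially bounded Lipschitz constant. Then finding $\theta$ with $\|\Gamma(\theta)-\theta\|_\infty\le\gamma$, for a given rational $\gamma>0$, is in PPAD.

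\medskip\noindent{\bf Example 1} (\cite[Example 3]{CFMM}). Applicants $a_1,a_2,a_3$ have types $FM,FI,IM$ and lists $(s_2,s_1)$, $(s_1,s_2)$, $(s_1)$. School $s_1$ has capacities $1,1,2$ for $F,I,M$ and list $(a_1,a_2,a_3)$. School $s_2$ has capacities $1,1,1$ and list $(a_2,a_1)$. In one stable matching $a_1$ and $a_2$ have their first choices and $a_3$ is rejected. In another they have their second choices and $a_3$ joins $s_1$.

\medskip
In the next section every agent of this example becomes a large block. A surplus of copies of $s_2$ then forces the first outcome, and a shortage forces the second. Rejected copies of $a_3$ go on to cause shortages elsewhere.

\section{PPAD-hardness of MIN BP TAP}\label{s_hard}

We use an intermediate problem, a variant of the threshold games of Papadimitriou and Peng \cite{PP}. A \emph{network} is a digraph on a set $V$ with in-degrees and out-degrees at most 2. The arcs leaving a node are called \emph{first} and \emph{second}, a single arc being first. Given $x\in[0,4]^V$, the first arc out of $u$ carries $\min\{x_u,2\}$ and the second carries $\max\{x_u-2,0\}$. Let $i_w(x)$ be the total carried into $w$. We call $x$ a \emph{$\gamma$-solution} if, for every $w$,
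$$i_w(x)>1+\gamma\ \Rightarrow\ x_w\le\gamma,\qquad\qquad i_w(x)<1-\gamma\ \Rightarrow\ x_w\ge4-\gamma.$$

\begin{lema}\label{l_net}
Every network has a half-integral $0$-solution. Finding a $\frac14$-solution is PPAD-hard.
\end{lema}
\begin{proof}
Map each $x_w$ to the point of $[0,4]$ nearest to $x_w+1-i_w(x)$. By Brouwer's theorem this map has a fixed point, which is a $0$-solution. Now replace every non-integer value $z$ by $\lfloor z\rfloor+\frac12$. This rounding is monotone, fixes the integers, and commutes with $z\mapsto z-2$ and $z\mapsto1-z$. Hence the amounts on the arcs are rounded in the same way, and inequalities $f\le1-g$ and $f\ge1-g$ between two amounts are preserved. The result is again a $0$-solution.

In {\sc pure-circuit} one must give each node of a circuit a value in $\{0,1,\bot\}$. Each node is the output of exactly one gate, and each gate involves three distinct nodes.
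\begin{itemize}\itemsep0pt
\item A {\sc nor} gate has inputs $u,v$ and output $w$. The output must be 1 if both inputs are 0, and 0 if some input is 1.
\item A {\sc purify} gate has input $u$ and outputs $v,w$. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.
\end{itemize}
This problem is PPAD-complete \cite[Theorem 2.1]{DFHM}. By copying values through trees of {\sc purify} gates, we may assume that each node is an input of at most one gate.

For a {\sc nor} gate create first arcs $uw$ and $vw$. For a {\sc purify} gate create new nodes $v',w'$, first arcs $uv'$, $v'v$, $w'w$ and a second arc $uw'$. Given a $\frac14$-solution, read values at most $\frac14$ as 0, values at least $\frac{15}4$ as 1, and all others as $\bot$.

A first arc carries at most $\frac14$ if its tail reads 0, and carries 2 if its tail reads 1. So the {\sc nor} gates are satisfied, and $v,w$ negate $v',w'$ whenever these read 0 or 1. Further, $v'$ reads 1 if $x_u\le\frac14$ and 0 if $x_u\ge2$, while $w'$ reads 1 if $x_u\le2$ and 0 if $x_u\ge\frac{15}4$. So the {\sc purify} gates are satisfied too.
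\end{proof}

\begin{thm}\label{t_hard}
For all constants $\beta,\varepsilon>0$ it is PPAD-hard to find, in an instance of {\sc tap}, a matching with at most $\beta n^{2-\varepsilon}$ blocking pairs. This remains true for instances that admit a stable matching, have three subjects and have partial capacities at most 2.
\end{thm}
\begin{proof}
Take a network on $V$. Let $N$ be a multiple of 24, to be chosen later, and put $D=N/24$. We construct an instance $J$.

For each node $w$ there are blocks $B_w,C_w,H_w$ of $4N$ applicants each, a block $X_w$ of $4N$ schools and a block $Y_w$ of $5N$ schools. For each arc $uw$ we fix a set $Y_{uw}\subseteq Y_w$ of $2N$ schools, disjoint for different arcs. Every block has a fixed order, and $\bl{Z}$ lists a subset $Z$ of a block in that order. Figure \ref{f_J} gives the rest of the data. There $wv$ and $wv'$ are the first and second arcs out of $w$, and entries for absent arcs are omitted.

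\begin{figure}[ht]
$$\begin{array}{cll@{\qquad}lcl}
\mbox{applicants}&\mbox{type}&\mbox{preferences}&\mbox{schools}&F\ \ I\ \ M&\mbox{preferences}\\ \hline
\\[-9pt]
B_w&FM&\bl{Y_w}\,\bl{X_w}&X_w&1\ \ \ 1\ \ \ 2&\bl{B_w}\,\bl{C_w}\,\bl{H_w}\\[1mm]
C_w&FI&\bl{X_w}\,\bl{Y_w}&Y_{uw}&1\ \ \ 1\ \ \ 1&\bl{H_u}\,\bl{C_w}\,\bl{B_w}\\[1mm]
H_w&IM&\bl{X_w}\,\bl{Y_{wv}}\,\bl{Y_{wv'}}&\mbox{rest of }Y_w&1\ \ \ 1\ \ \ 1&\bl{C_w}\,\bl{B_w}\\[1mm] \hline
\end{array}$$
\caption{The instance $J$.}\label{f_J}
\end{figure}

We need two lemmata about $J$.

\begin{lema}\label{l_exists}
$J$ admits a stable matching.
\end{lema}
\begin{proof}
Let $x$ be a half-integral $0$-solution. Let $B^1_w$ and $C^1_w$ consist of the first $Nx_w$ members of $B_w$ and $C_w$, and let $B^2_w$ and $C^2_w$ consist of the others. To \emph{pair off} two sequences is to match their $j$th terms for as long as both last.

For every $w$, pair off $\bl{B^2_w}\bl{C^1_w}$ with $\bl{X_w}$. Pair off $\bl{H_w}$ with the sequence formed by the schools that hold $B^2_w$, followed by $\bl{Y_{wv}}\bl{Y_{wv'}}$. When this has been done for all nodes, the set $Y'_w$ of empty schools of $Y_w$ has size $(5-i_w(x))N$. Finally pair off $\bl{C^2_w}\bl{B^1_w}$ with $\bl{Y'_w}$.

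This gives a matching. All of $B^1_w$ is assigned, because $|Y'_w|<4N$ implies $x_w=0$. If $B^2_w\ne\emptyset$ then $i_w(x)\ge1$, so no school of $Y_w$ stays empty.

Now suppose that $(a,s)$ satisfies Definition \ref{d_block}$(i)$. If $s\in X_w$, then $s$ holds an earlier member of $a$'s block, or $a\in C_w$ and $s$ holds a member of $B_w$, or $a\in H_w$ and $s$ holds a member of $C_w$. If $s\in Y_w$, then $s$ holds an earlier member of $a$'s block or a member of a block that it ranks higher. In every case this assignee is ranked above $a$ and shares with her a subject of capacity 1. So $(a,s)$ does not block.
\end{proof}

\begin{lema}\label{l_decode}
Let $\MM$ be a matching in $J$ with fewer than $D^2$ blocking pairs, and let $j_w$ be the number of members of $C_w$ assigned in $X_w$. Then $x_w=j_w/N$ defines a $\frac14$-solution.
\end{lema}
\begin{proof}
We use one observation repeatedly: if all pairs between a set of applicants and a set of schools block, then one of the two sets has fewer than $D$ elements.

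Let $o$ members of $H_w$ be outside $X_w$, counting unassigned ones. A school of $X_w$ holds at most one member of $C_w\cup H_w$, so exactly $o-j_w$ of these schools hold none. They block with all $o$ applicants, and hence $0\le o-j_w<D$. Let $r_1$ and $r_2$ members of $H_w$ be assigned in $Y_{wv}$ and $Y_{wv'}$, where these sets exist. These schools rank $H_w$ first, so the observation gives
$$0\le\min\{o,2N\}-r_1<D,\qquad 0\le\min\{o-r_1,2N\}-r_2<D.$$
It follows that $|r_1-\min\{j_w,2N\}|<D$ and $0\le o-r_1-\max\{j_w-2N,0\}<2D$. Hence $|r_2-\max\{j_w-2N,0\}|<2D$. Let $Y'_w$ be the set of schools of $Y_w$ with no assignee of type $IM$. Applying these estimates to the arcs that enter $w$, we get
$$\bigl||Y'_w|-(5-i_w(x))N\bigr|\le4D.$$
Members of $B_w\cup C_w$ can be assigned only in $X_w\cup Y'_w$, at most one to a school.

Suppose $i_w(x)>\frac54$. Then $|Y'_w|<4N-2D$, so more than $2D$ members of $B_w\cup C_w$ are unassigned. If $b$ of them lie in $B_w$, then at least $b$ schools of $X_w$ hold no member of $B_w$ and block with them, so $b<D$. Thus more than $D$ members of $C_w$ are unassigned. They block with every school of $Y'_w$ that holds a member of $B_w$, so there are fewer than $D$ such schools. Hence more than $4N-2D$ members of $B_w$ are in $X_w$, and $j_w<2D<N/4$.

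Suppose $i_w(x)<\frac34$. Then $|Y'_w|>4N+2D$, so more than $2D$ schools of $X_w\cup Y'_w$ hold no member of $B_w\cup C_w$. If $b$ of them lie in $X_w$, then at least $b$ members of $C_w$ are outside $X_w$ and block with them, so $b<D$. Thus more than $D$ schools of $Y'_w$ are empty. They block with every member of $B_w$ assigned in $X_w$, so there are fewer than $D$ such applicants. Hence $j_w>4N-2D>15N/4$.
\end{proof}

The instance has $n=21N|V|$ agents. Let $N$ be the least multiple of 24 with $N^\varepsilon>\beta(504|V|)^2$. Then $J$ has polynomial size and $\beta n^{2-\varepsilon}<D^2$. The theorem follows from Lemmata \ref{l_net}--\ref{l_decode}.
\end{proof}

Of the restrictions in \cite[Corollary 1]{CFMM}, we have dropped only the bound on the length of the applicants' lists. This is unavoidable, since bounded lists allow only $O(n)$ blocking pairs.

\section{Any number of subjects}\label{s_any}

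This section and the next concern {\sc tap} and follow the same plan. Each applicant is available to an initial part of her list. Each school forms \emph{batches} of available applicants and is nearly content with any one representative from each batch. A fixed point balances the demand for every applicant, and it remains to choose distinct representatives.

A \emph{cutoff vector} is a point $\theta\in\prod_{a\in A}[-1,|S(a)|+1]$. If $s$ is the $j$th choice of $a$, put
$$\alpha(a,s)=\min\{1,\max\{0,\theta_a-j+1\}\}.$$
Let $R=\{a:\theta_a<|S(a)|\}$. Both $\alpha$ and $R$ depend on $\theta$.

\begin{lema}\label{l_cut}
$(a)$ Suppose that a matching uses only pairs with $\alpha>0$ and is blocked by $(a,s)$. Then $\alpha(a,s)=1$, or $a$ is an unassigned member of $R$.

$(b)$ For $a\in A$ let $\ell_a(\theta)$ be a function that vanishes when $\theta_a\le0$. Let $\Gamma_a(\theta)$ be the point of $[-1,|S(a)|+1]$ nearest to $\theta_a+1-\ell_a(\theta)$. If $\|\Gamma(\theta)-\theta\|_\infty\le\gamma\le1$, then $\ell_a\le1+\gamma$ for all $a$, and $\ell_a\ge1-\gamma$ for $a\in R$.
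\end{lema}
\begin{proof}
$(a)$ If $\alpha(a,s')>0$, then $\alpha(a,s)=1$ for every $s$ that $a$ prefers to $s'$. If $a\notin R$, then $\alpha(a,s)=1$ for all $s\in S(a)$.

$(b)$ If $\theta_a+1-\ell_a<-1$, then $\theta_a\le-1+\gamma\le0$, so $\ell_a=0$, a contradiction. If $\theta_a+1-\ell_a>|S(a)|+1$, then $\ell_a<1$ and $a\notin R$. In the remaining case $|1-\ell_a|\le\gamma$.
\end{proof}

When there are many subjects, a batch may have to mix types. We use the sunflowers of Erd\H{o}s and Rado \cite{ER} to keep its members interchangeable.

\begin{lema}\label{l_sun}
Given a school $s$, a set $X$ of its applicants and an integer $1\le K\le n$, one can compute in polynomial time $m\le K$ disjoint subsets of $X$ of size $K^2$, called batches, such that:
\begin{itemize}\itemsep0pt
\item[$(i)$] any choice of at most one applicant from each batch respects the capacities of $s$;
\item[$(ii)$] if $m<K$ and $s$ is assigned one applicant from each batch, then at most $54K^9(m+1)$ members of $X$ block with $s$.
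\end{itemize}
\end{lema}
\begin{proof}
Put $d=3K^3$. A \emph{sunflower} is a set of $d$ applicants whose types pairwise intersect in the same set, the \emph{kernel}. A member's subjects outside the kernel form her \emph{petal}, which may be empty. Any $2d^3$ applicants contain a sunflower. Indeed, if no type occurs $d$ times, there are more than $2d^2$ distinct types. If moreover no subject lies in $d$ of these types, then $d$ disjoint ones can be chosen greedily.

Scan $X$ in the order of $s$. Skip an applicant if one of her subjects $p$ already lies in $c_p(s)$ recorded kernels, and otherwise add her to a waiting list. Whenever the list reaches size $2d^3$, record a sunflower contained in it and empty the list. Stop when $K$ sunflowers have been recorded or $X$ is exhausted. No subject $p$ lies in more than $c_p(s)$ kernels.

From each sunflower in turn select a batch of $K^2$ members whose petals avoid all kernels and all petals selected from earlier sunflowers. At most $2K+2(K-1)K^2\le d-K^2$ subjects are forbidden, and each excludes at most one member, so this is possible.

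A subject that lies in a kernel lies in no selected petal. Any other subject lies in at most one selected petal, and then has positive capacity because the applicant was not skipped. This proves $(i)$. In case $(ii)$ all of $X$ was scanned. A skipped applicant has a subject that is filled by better applicants, so she does not block. At most $2d^3(m+1)$ applicants were not skipped.
\end{proof}

\begin{thm}\label{t_any}
Every instance of {\sc tap} admits a matching with at most $62n^{1.9}$ blocking pairs, and finding one is in PPAD.
\end{thm}
\begin{proof}
Let $K=\lfloor n^{1/10}\rfloor$. Given $\theta$, choose $\xi_s\in[0,1)$ uniformly and independently for each school, and apply Lemma \ref{l_sun} to $X_s=\{a:\alpha(a,s)>\xi_s\}$. Form the bipartite graph that joins each batch to its members, and let $\ell_a(\theta)=\mathbb E[\deg a]/K^2$.

Each $X_s$ takes at most $n+1$ values, with explicit probabilities, so $\ell_a$ is computable in polynomial time. If $\theta$ moves by $\rho$ in the maximum norm, then $X_s$ changes with probability at most $n\rho$. Thus $\ell_a$ is $n^2$-Lipschitz, and finding $\theta$ as in Lemma \ref{l_cut}$(b)$ with $\gamma=1/K$ is in PPAD. We turn any such $\theta$ into a matching in polynomial time.

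The degree of $a$ is a sum of independent indicators, one for each school, so its variance is at most $K^2\ell_a\le2K^2$. Fixing the sets $X_s$ one at a time by the method of conditional expectations, we obtain an outcome with $\sum_a(\deg a-K^2\ell_a)^2\le2K^2n$. By the Cauchy--Schwarz inequality $\sum_a|\deg a-K^2\ell_a|\le2Kn$, and so
$$\sum_{a\in A}\max\{\deg a-K^2,0\}+\sum_{a\in R}\max\{K^2-\deg a,0\}\le3Kn.$$
At each applicant of degree above $K^2$, delete edges until her degree is $K^2$. The graph now has maximum degree at most $K^2$, and the sum of $K^2-\deg v$ over all batches and members of $R$ is at most $3Kn$. By K\H{o}nig's theorem its edges split into $K^2$ matchings, and one of them misses at most $3n/K$ of these vertices. Use it to assign applicants to the schools of their batches. By Lemma \ref{l_sun}$(i)$ this respects the capacities.

At most $4n/K$ agents are unassigned members of $R$, schools with a missed batch, or schools with $K$ assignees. They lie in at most $4n^2/K$ blocking pairs. Any other blocking pair $(a,s)$ has $a\in X_s$ by Lemma \ref{l_cut}$(a)$, so by Lemma \ref{l_sun}$(ii)$ there are at most $54K^9n$ of them. As $K\ge n^{1/10}/2$, the total is at most $62n^{1.9}$.
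\end{proof}

\begin{cor}\label{c_iff}
For fixed $0<\varepsilon\le0.1$, finding a matching with at most $62n^{2-\varepsilon}$ blocking pairs in {\sc tap} is PPAD-complete. Moreover, {\sc min bp tap} has a polynomial-time $n^{2-\varepsilon}$-approximation for some $\varepsilon>0$ if and only if PPAD${}\subseteq{}$FP.
\end{cor}
\begin{proof}
Combine Theorems \ref{t_hard} and \ref{t_any}. For the second statement, note that the instances of Theorem \ref{t_hard} have optimum 1, and that instances with boundedly many agents can be solved exhaustively.
\end{proof}

\section{A fixed number of subjects}\label{s_fixed}

Each missed batch or missed member of $R$ may cost $n$ blocking pairs. To get a nearly linear bound we shall miss none. The rounding below takes small Gaussian steps in a subspace, an idea from discrepancy theory \cite{Ba,LM}, and repairs the error of each step by a flow. The subspace comes from the first lemma, which uses the familiar recursive removal of sparse cuts (see, e.g., \cite{KVV}).

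Let $A^*=A\cup\{*\}$, where $*$ is a new element, and put $\Lambda=1+\log_2n$. Functions are extended to sets by summation. For symmetric nonnegative weights $\kappa$ on pairs from $A^*$ and for $U\subseteq A$, write $\partial U=\kappa(U,A^*\setminus U)$.

\begin{lema}\label{l_route}
Let $g,\Phi>0$ and $\delta=1/(8\Phi\Lambda)$. Suppose that $\partial U\ge\frac12\min\{|U|,g\}$ for all $U\subseteq A$, and let $\nu:A\to[0,\delta]$. Then there is a family of at most $\nu(A)/(\delta g)$ subsets of $A$ with the following property. If $b:A\to\mathbb R$ satisfies $|b|\le\nu$ and sums to zero on every set of the family, then $|b(U)|\le(\Lambda/\Phi)\,\partial U$ for all $U\subseteq A$.
\end{lema}
\begin{proof}
Put $A_1=A$. Given $A_i\neq\emptyset$, let $\nu_i$ equal $\nu$ on $A_i$, zero on $A\setminus A_i$ and $\infty$ at $*$. Start with the partition $\{A^*\}$. As long as some part can be split into $C',C''$ with
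$$\kappa(C',C'')<\Phi\min\{\nu_i(C'),\nu_i(C'')\},$$
split it. Charge the cut to the side without $*$ if the part contained $*$, and otherwise to a side with no more elements than the other. Each applicant is on the charged side at most $\Lambda$ times, so the total weight between the final parts is at most $\Phi\Lambda\nu(A_i)$. Summing over the final parts that avoid $*$ gives
$$\sum_C\min\{|C|,g\}\le2\sum_C\partial C\le4\Phi\Lambda\nu(A_i)=\frac{\nu(A_i)}{2\delta}.$$
Call a part \emph{small} if it avoids $*$ and has fewer than $g$ elements. For every other part $C$ that avoids $*$, add $C\cap A_i$ to the family. This adds at most $\nu(A_i)/(2\delta g)$ sets.

Let $A_{i+1}$ consist of the members of $A_i$ in small parts. Then $|A_{i+1}|\le\nu(A_i)/(2\delta)$, so $|A_{i+1}|\le|A_i|/2$ and $\nu(A_{i+1})\le\nu(A_i)/2$. Hence there are at most $\Lambda$ rounds, and the family has the stated size.

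If $C$ is a part of round $i$ that is not small, then
$$|b(U\cap C\cap A_i)|\le\min\{\nu_i(C\cap U),\nu_i(C\setminus U)\}\le\kappa(C\cap U,C\setminus U)/\Phi.$$
The first inequality holds because $b(C\cap A_i)=0$ or $\nu_i(C\setminus U)=\infty$. Over all rounds these sets $C\cap A_i$ partition $A$, and summing proves the lemma.
\end{proof}

Fix any linear order on $A^*$ with $*$ last. For a vector $\pi$ on $A^*$, let $\pi({\ge}a)$ be its sum over $a$ and all later elements.

\begin{lema}\label{l_round}
For each fixed $h$ there is $L=O(\log^{10}n)$ such that the following holds for large $n$. Suppose that there are at most $n^2$ batches, each belonging to one school, and that:
\begin{itemize}\itemsep0pt
\item[$(i)$] each school has a probability distribution $\lambda$ on at most $h$ sets of its batches, called configurations, any two of which differ in at most $h$ batches;
\item[$(ii)$] each batch $e$ has a probability vector $\pi_e$ on $A^*$ with $\pi_e(*)\le n^{-5}$ and $\pi_e(a)\le\pi_e({\ge}a)/L$ for all $a\in A$;
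\item[$(iii)$] with $w_e=\sum_{\sigma\ni e}\lambda(\sigma)$, the load $\ell_a=\sum_ew_e\pi_e(a)$ is at most 1 for all $a\in A$, and equals 1 on a set $R$.
\end{itemize}
Then one can choose a configuration for each school, and distinct representatives $a_e\in A$ with $\pi_e(a_e)>0$ for all batches $e$ in the chosen configurations, so that every member of $R$ is a representative.
\end{lema}
\begin{proof}
Let $T=\lceil C\ln^3n\rceil$, where $C$ is large in terms of $h$. Put $\Phi=4\Lambda T$ and $\delta=1/(8\Phi\Lambda)$, and let $L$ be the least multiple of 8 with $L\ge16h/\delta^2$.

For each $a\notin R$ add a dummy batch of fixed weight $w_e=(1-\ell_a)L$, with $\pi_e(a)=1/L$ and $\pi_e(*)=1-1/L$. All loads are now 1. We modify $\lambda$ and the $\pi_e$ in at most $T$ steps. Each step keeps the loads equal to 1 and multiplies each entry of each $\pi_e$ by a factor within $1\pm1/(2T)$. So all entries stay within a factor 2 of their initial values, and $\pi_e(a)\le4\pi_e({\ge}a)/L$ holds throughout for $a\in A$.

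\smallskip\noindent{\bf Expansion.} Put $\kappa(a,a')=\sum_ew_e\pi_e(a)\pi_e(a')$. Given a nonempty $U\subseteq A$, let $U_0$ consist of its last $\min\{|U|,L/8\}$ elements, and let $a_0$ be the first of these. Then $\pi_e(U_0)\le\pi_e({\ge}a_0)/2$, and the rest of the mass $\pi_e({\ge}a_0)$ lies outside $U$. So $\pi_e(U)$ and $\pi_e(A^*\setminus U)$ are both at least $\pi_e(U_0)$, and one of them is at least $\frac12$. Therefore
$$\partial U\ge\tfrac12\sum_ew_e\pi_e(U_0)=\tfrac12\min\{|U|,L/8\}.$$

\smallskip\noindent{\bf Choosing a step.} Call a configuration \emph{live} if $\lambda(\sigma)\ge n^{-5}$, and a school \emph{undecided} if it has at least two live configurations. Suppose that $r\ge1$ schools are undecided. For each of them pick distinct live $\sigma_s,\sigma'_s$ with $\lambda(\sigma_s)\le\lambda(\sigma'_s)$, and put
$$u_s(a)=\lambda(\sigma_s)\Bigl(\sum_{e\in\sigma_s}\pi_e(a)-\sum_{e\in\sigma'_s}\pi_e(a)\Bigr)\qquad(a\in A).$$
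By $(i)$ we have $\sum_a|u_s(a)|\le h$ and $|u_s(a)|\le4h/L$. Every batch in $\sigma_s\cup\sigma'_s$ has $w_e\ge\lambda(\sigma_s)$, so $\sum_s|u_s(a)|\le1$. Hence $\sum_su_s(a)^2\le4h/L\le\delta^2$.

Apply Lemma \ref{l_route} with $g=L/8$ and $\nu(a)=\min\{\delta,\sum_s|u_s(a)|\}$. It gives at most $8hr/(\delta L)\le r/2$ sets. The vectors $y\in\mathbb R^r$ for which $b=\sum_sy_su_s$ sums to zero on all these sets form a subspace of dimension at least $r/2$.

Let $z$ be a standard Gaussian vector in this subspace. With probability at least $1-4/n$ we have $|z_s|\le2\sqrt{\ln n}$ for all $s$ and $|\sum_sz_su_s(a)|\le2\delta\sqrt{\ln n}$ for all $a$. By the Paley--Zygmund inequality, $\|z\|_2^2\ge r/4$ with probability at least $1/12$. Dividing a suitable $z$ by $4\sqrt{\ln n}$, we get $y$ in the subspace with
$$|y_s|\le\tfrac12,\qquad|b|\le\nu,\qquad\|y\|_2^2\ge r/(64\ln n).$$
Replacing $y$ by $-y$ if necessary, we may also assume that
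\begin{equation}\label{e_sign}
\sum_sy_s\bigl(1-\lambda(\sigma_s)/\lambda(\sigma'_s)\bigr)\le0.
\end{equation}
For each undecided $s$, move probability $y_s\lambda(\sigma_s)$ from $\sigma'_s$ to $\sigma_s$. The load of $a$ becomes $1+b(a)$.

\smallskip\noindent{\bf Restoring the loads.} No $w_e$ has lost more than half its value, so the new pair weights satisfy $\kappa'\ge\kappa/2$. Lemma \ref{l_route} gives $|b(U)|\le\kappa'(U,A^*\setminus U)/(2T)$ for all $U\subseteq A$. By the max-flow min-cut theorem, with $*$ absorbing the total, there is an antisymmetric function $f$ on $A^*\times A^*$ with $|f|\le1/(2T)$ and
$$\sum_{a'\in A^*}\kappa'(a,a')f(a,a')=b(a)\qquad(a\in A).$$
For all $e$ and all $a\in A^*$ simultaneously, multiply $\pi_e(a)$ by $1-\sum_{a'}f(a,a')\pi_e(a')$. By antisymmetry $\pi_e$ remains a probability vector. The load of $a$ falls by $b(a)$, which completes the step.

\smallskip\noindent{\bf Termination.} Let $\Psi$ be the sum of $\ln(2n^5\lambda(\sigma))$ over the live configurations of undecided schools. While $r\ge1$ we have $1<\Psi\le hr\ln(2n^5)$. Terms that leave the sum after a step are nonnegative, and no term enters it. Since $\ln(1+v)\le v-v^2/3$ for $|v|\le\frac12$, inequality (\ref{e_sign}) shows that a step lowers $\Psi$ by at least
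$$\frac{\|y\|_2^2}3\ge\frac{\Psi}{192h\ln n\,\ln(2n^5)}.$$
So for large $C$ no school is undecided after at most $T$ steps.

\smallskip\noindent{\bf Representatives.} Choose the unique live configuration of each school. Join each chosen batch $e$ to the applicants in the support of $\pi_e$, which has not changed. A chosen batch has $1\ge w_e\pi_e(A)\ge1-(h+2)n^{-5}$. Any other non-dummy batch has $w_e\le hn^{-5}$, and dummy batches put no load on $R$. Since all loads are 1, any $j$ chosen batches have more than $j-1$ neighbours, and so do any $j$ members of $R$. By Hall's theorem one matching of this graph covers the chosen batches and another covers $R$. By the Mendelsohn--Dulmage theorem a single matching covers both.
\end{proof}

\begin{thm}\label{t_fixed}
For every fixed $k$, each instance of {\sc tap} with $k$ subjects and arbitrary capacities admits a matching with $O(n\log^{11}n)$ blocking pairs.
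\end{thm}
\begin{proof}
We may assume that $n$ is large. Let $t=\binom k2$ and $h=2t^2+1$, take $L$ from Lemma \ref{l_round}, and put $d=5L\ln n$.

\smallskip\noindent{\bf Batches.} Fix a cutoff vector $\theta$, a school $s$ and a type $\tau$. Lay the applicants to $s$ of type $\tau$ end to end along $[0,\infty)$ in the order of $s$, giving $a$ an interval of length $\alpha(a,s)$. Let $g_\tau(i)$ be the total length of those among the first $i$ positions of the whole list of $s$. For the batch $e=(s,\tau,j)$, where $j\ge1$, let $m_e(a)$ be the length of the overlap of $a$'s interval with $[(j-1)d,jd]$, or zero if she has no interval. Using the fixed order on $A^*$, put
$$\pi_e(a)=\frac{m_e(a)}L\prod_{a'<a}\Bigl(1-\frac{m_e(a')}L\Bigr),\qquad\pi_e(*)=\prod_{a'\in A}\Bigl(1-\frac{m_e(a')}L\Bigr).$$
This is a probability vector with $\pi_e(a)\le\pi_e({\ge}a)/L$ for $a\in A$.

Choose $\xi\in[0,1)$ uniformly. Batch $(s,\tau,j)$ falls \emph{due} at the first position $i$, if any, with $g_\tau(i)\ge(j+\xi)d$. At most one batch of $s$ falls due at each position. The school goes down its list and \emph{opens} a batch when it falls due, provided that each $p\in\tau$ occurs in fewer than $c_p(s)$ batches opened so far. An opened batch has $m_e(A)=d$, so $\pi_e(*)\le\exp(-d/L)=n^{-5}$. Over all schools, at most $n^2$ batches can ever fall due.

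Let $w_e$ be the probability that $e$ is opened. For given $\theta$ and all but finitely many $\xi$, the set of opened batches is constant near $\theta$. Hence $w_e$ and $\ell_a=\sum_ew_e\pi_e(a)$ are continuous in $\theta$. By Brouwer's theorem and Lemma \ref{l_cut}$(b)$, we can fix $\theta$ so that all $\ell_a\le1$, with equality on $R$. Discard the batches that are opened for no $\xi$.

\smallskip\noindent{\bf Few batches depend on $\xi$.} Fix $s$. Let $N_\tau(i)$ count the batches of type $\tau$ that are due by position $i$, where $i=\infty$ refers to the whole list. Let $i_p$ be the position at which subject $p$ reaches its capacity, with $i_p=0$ if $c_p(s)=0$ and $i_p=\infty$ if this never happens. The number of opened batches of type $\tau=\{p,q\}$ is
$$o_\tau=N_\tau(\min\{i_p,i_q\}).$$
Use primes for a second value of $\xi$, so that $|N_\tau-N'_\tau|\le1$. Put $\Delta_\tau=o_\tau-o'_\tau$. We claim that $|\Delta_\tau|\le2t$.

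Order the subjects by nondecreasing $\mu_p=\min\{i_p,i'_p\}$, and view each type as an arc from its earlier subject to its later one. We show that for every $p$,
\begin{equation}\label{e_flow}
\sum_{\tau\text{ leaving }p}|\Delta_\tau|-\sum_{\tau\text{ entering }p}|\Delta_\tau|\le2\,\mathrm{outdeg}(p).
\end{equation}
If $\mu_p=\infty$, then $|\Delta_\tau|\le1$ for all $\tau$ leaving $p$. Otherwise we may assume by symmetry that $\mu_p=i_p<\infty$, so $\sum_{\tau\ni p}\Delta_\tau\ge0$. For $\tau$ leaving $p$ we have $o_\tau=N_\tau(\mu_p)$ and $o'_\tau\ge N'_\tau(\mu_p)$. Thus $\Delta_\tau\le1$, and so $|\Delta_\tau|\le2-\Delta_\tau$. Summing over these $\tau$ gives (\ref{e_flow}).

Now sum (\ref{e_flow}) over an initial segment of the subjects. The arcs leaving the segment have total $|\Delta_\tau|$ at most $2t$, which proves the claim.

The opened batches of type $\tau$ are those with $j\le o_\tau$. So at most $2t^2$ batches of $s$ are opened for some but not all $\xi$. By Carath\'eodory's theorem, a distribution on at most $h$ of the possible outcomes gives the same values $w_e$. Take these outcomes as the configurations of $s$.

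\smallskip\noindent{\bf The matching.} Apply Lemma \ref{l_round} and assign each representative to the school of her batch. This is a matching that covers $R$ and uses only pairs with $\alpha>0$. Let $(a,s)$ block it, with $\pp(a)=\tau=\{p,q\}$, and take a value of $\xi$ that produces the configuration chosen for $s$. By Lemma \ref{l_cut}$(a)$, $\alpha(a,s)=1$. The position of $a$ is at most $\min\{i_p,i_q\}$, since otherwise one of her subjects is filled by better applicants. So the number of such $a$ is at most $g_\tau(\min\{i_p,i_q\})<(o_\tau+2)d$. Summing over $s$ and $\tau$, there are at most $(|A|+2t|S|)d=O(n\log^{11}n)$ blocking pairs.
\end{proof}

\begin{cor}\label{c_bar}
Let $\varepsilon>0$ and suppose that NP${}\ne{}$coNP. Then approximating {\sc min bp tap} within $n^{1.9+\varepsilon}$ is not NP-hard, even under polynomial-time Turing reductions. For any fixed number of subjects the same holds for the ratio $n^{1+\varepsilon}$.
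\end{cor}
\begin{proof}
We use the argument of Megiddo and Papadimitriou \cite{MP}. Let $\rho(n)$ be the ratio in question. For large $n$, Theorem \ref{t_any} or \ref{t_fixed} provides a matching with at most $\rho(n)-1$ blocking pairs. Such a matching can be verified in polynomial time and is a $\rho(n)$-approximation whatever the optimum. A nondeterministic machine can therefore run a reduction from {\sc sat}, guessing and verifying the answers to large queries and solving small ones exhaustively. Some branch completes, and every completed branch decides the formula correctly. Hence {\sc sat} would lie in coNP.
\end{proof}

\section{Subject-specific preference lists}\label{s_ss}

Both existence proofs scan a single list for each school. With one list per subject, no bound of the form $n^{2-\varepsilon}$ holds.

\begin{thm}\label{t_ss}
For every $\varepsilon>0$ it is NP-hard to distinguish instances of {\sc tap-ss} that admit a stable matching from those in which every matching has more than $n^{2-\varepsilon}$ blocking pairs. This remains true with three subjects, all partial capacities equal to 1, a master list of applicants for each subject and a master list of schools.
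\end{thm}
\begin{proof}
Take a {\sc sat} formula with exactly three literals per clause. Replace each variable by three copies, labelled with the types $FI$, $FM$ and $IM$. In each clause use these three labels for the three positions. For each original variable add six clauses that exclude the six non-constant assignments to its copies. The new formula is satisfiable exactly when the old one is, and each of its $m$ clauses has one literal of each type.

Let $N$ be an integer chosen below and put $K=2(m+1)N$. Create a set $X_v$ of $K$ schools for each new variable $v$, and a set $Y_c$ of $N$ schools for each clause $c$. For each of the two literals of $v$ create $K$ applicants of the type of $v$. They accept the schools of $X_v$ and of every $Y_c$ such that $c$ contains their literal. All partial capacities are 1, so a school holds at most one applicant. The master list of schools puts all sets $X_v$ before all sets $Y_c$.

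Let $\bl{\tau}$ list the applicants of type $\tau$ in a fixed order, and let $\bl{\overline\tau}$ be its reverse. The master lists of applicants are
$$F:\ \bl{FI}\,\bl{FM},\qquad M:\ \bl{\overline{FM}}\,\bl{IM},\qquad I:\ \bl{\overline{IM}}\,\bl{\overline{FI}}.$$
Say that $FI$ \emph{beats} $FM$, that $FM$ beats $IM$ and that $IM$ beats $FI$. Two applicants of the same type are ranked oppositely in their two subjects. Hence a pair $(a,s)$ satisfying Definition \ref{d_block}$(i)$ blocks exactly when $s$ is empty or the type of $a$ beats the type of its assignee.

Suppose that the formula has a satisfying assignment. Fill each $X_v$ with the applicants of the true literal of $v$. Then treat the remaining schools in master-list order. At the turn of $s$, the unassigned applicants who accept $s$ belong to false literals of its clause, so they have at most two types. If there are any such applicants, give $s$ one whose type is beaten by none of them. Anyone who ends up unassigned or at a school worse than $s$ was unassigned at that turn, so $s$ is in no blocking pair. The schools of $X_v$ are occupied and have applicants of one type only. Thus the matching is stable.

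Suppose that the formula is unsatisfiable, and take any matching. For each $v$, some literal of $v$ has at most $K/2$ of its applicants in $X_v$. Make one such literal false. At least $K/2-mN=N$ of its applicants are unassigned. Some clause $c$ now has three false literals, so each school of $Y_c$ is acceptable to at least $N$ unassigned applicants of each type. Whatever it holds, it lies in at least $N$ blocking pairs. This gives at least $N^2$ in all.

Finally $n=qN$, where $q$ is polynomial in the size of the formula and independent of $N$. Taking the least $N$ with $N^\varepsilon>q^2$ gives $N^2>n^{2-\varepsilon}$.
\end{proof}

\begin{cor}
Unless P${}={}$NP, {\sc min bp tap-ss} has no polynomial-time $n^{2-\varepsilon}$-approximation for any $\varepsilon>0$, even under the restrictions of Theorem \ref{t_ss}.
\end{cor}
\begin{proof}
Such an algorithm would distinguish the two cases of Theorem \ref{t_ss}.
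\end{proof}

\section{Conclusion}\label{s_con}

Both inapproximability bounds of \cite{CFMM} extend from $n^{1-\varepsilon}$ to $n^{2-\varepsilon}$. The exponent can go no higher, since a matching has at most $n^2/4$ blocking pairs. For {\sc tap-ss} the assumption P${}\ne{}$NP suffices. For {\sc tap} the extension is equivalent to PPAD${}\not\subseteq{}$FP, and with a fixed number of subjects NP-hardness stops at exponent 1 unless NP${}={}$coNP.

In particular, with three subjects the optimum \emph{value} of {\sc min bp tap} is known within a factor $O(n\log^{11}n)$ without any computation, yet it is PPAD-hard to find a \emph{matching} within a factor $n^{2-\varepsilon}$. This is a natural example of the gap between estimation and approximation studied by Feige and Jozeph \cite{FJ}.

We have not tried to optimize the exponents $1.9$ and $11$. Does a bound $n^{1+o(1)}$ hold when the number of subjects is unrestricted? With three subjects, what is the exact order of the number of blocking pairs that an instance can force?

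\end{document}
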